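# One Sample for Many Measures: A Square-Root Law for Generalized Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample shared by several measures cannot be proportional to all of them. For GSW sampling, Yan et al. bound the relative variance of an aggregate by $\theta/s$, where $s$ is the sample size and $\theta$ is the worst row-wise mismatch between weights and measure. For $k$ measures with pairwise mismatch $\rho$, every choice of weights may have $\theta\ge\rho^{1-1/k}$.

We strengthen this theorem. Consistency is needed only on average, and suitable weights always achieve average consistency at scale about $\sqrt\rho$. The same sampler and estimator then have relative variance at most $(1+\sqrt\rho/4)/s$ on the total of every measure. On any subset holding a fraction $q$ of a measure, the bound is $\sqrt\rho/(qs)$. The constant $1+\sqrt\rho/4$ is within $1/2$ of the best possible for this estimator, and the factor $\sqrt\rho$ is optimal for all sample-based estimators. We also determine the optimal constant for each $q$ up to an additive 4, and the exact asymptotic cost of sharing a sample for every matrix of pairwise mismatches.

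## 1 Introduction

Interactive analytics systems answer aggregation queries from samples drawn before the queries are known. Memory limits the sample size, so the accuracy obtained per stored row matters.

**Motivating scenario and challenges.** The forecasting system FlashP of Yan et al. [1] stores rows with several measures, such as impressions and clicks. A query asks for the sum of one measure over the rows satisfying a constraint. Sampling in proportion to a measure serves that measure well, but one sample per measure is expensive. Yan et al. therefore introduce GSW (Generalized Smoothed Weighted) sampling, which accepts arbitrary weights, and let several measures share one sample.

**The task and known guarantees.** Their main theorem [1, Theorem 3] says that mismatched weights multiply the variance bound by the *consistency scale* $\theta$, the largest measure-to-weight ratio divided by the smallest. We call such a multiplier the *loss*. Suppose that any two of $k$ measures have consistency scale at most $\rho$ with each other. Using their geometric mean as weights gives loss $\rho^{1-1/k}$ [1, Corollary 5]. Multi-objective sampling [2, 3] gives loss at most $k$. With many measures, the better of these guarantees is linear in $\rho$.

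**Contributions and organization.** We show that the right order is $\sqrt\rho$. Table 1 summarizes the bounds.

We first weaken the hypothesis of [1, Theorem 3] to an average condition and lower its constant (Section 3.1). Our main result is that, for any number of measures, one weight vector meets this condition at scale at most $\sqrt\rho+2$ (Section 3.2). For example, take $k=100$ and $\rho=400$. The loss bound of [1] is about 377. Ours is 20 for every constraint and 6 for the whole relation.

We then recalibrate the stored values, without bias, to reduce the error further (Section 3.3). We also bound the loss in terms of all pairwise scales (Section 3.4). Section 4 gives matching lower bounds, and Section 5 discusses related work. The results are analytical, and their proofs are in Appendix A.

**Table 1: Worst-case loss, with $K(x)=(x+1)^2/(4x)$.** The first lower bound is for any estimator, as the sample size grows. The second is for independent sampling with the Horvitz–Thompson estimator, with $k$ unrestricted.

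| | Any constraint | Whole relation |
|---|---|---|
| Yan et al. [1] | $\rho^{1-1/k}$ | $\rho^{1-1/k}$ |
| [1] combined with [2, 3, 4] | $\min\{k,\rho^{1-1/k}\}$ | $\min\{k,K(\rho^{1-1/k})\}$ |
| Theorem 4 | $\sqrt\rho$ | $1+\sqrt\rho/4$ |
| Theorem 7 | $k\sqrt\rho/(k-1+\sqrt\rho)$ | $k\sqrt\rho/(k-1+\sqrt\rho)$ |
| Lower bound (Theorem 8) | $k\sqrt\rho/(k-1+\sqrt\rho)$ | $1/2+\sqrt\rho/4$ |

## 2 Solution Overview

**Data model.** A relation has rows $[n]$ and $k\ge2$ positive measures $\mathbf m^{(1)},\dots,\mathbf m^{(k)}$. We drop the superscript when the measure is fixed. A *task* is a measure together with a nonempty set $C\subseteq[n]$, the rows satisfying a constraint. Its answer is $M_C=\sum_{i\in C}m_i$. Its *share* is $q=M_C/M$, where $M=M_{[n]}$.

Following [1], the consistency scale of positive weights $\mathbf w$ with $\mathbf m$ and the *trend deviation* of two measures are

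$$\theta=\frac{\max_i m_i/w_i}{\min_i m_i/w_i},\qquad \rho_{jl}=\frac{\max_i m^{(j)}_i/m^{(l)}_i}{\min_i m^{(j)}_i/m^{(l)}_i}.$$

The *maximum deviation* is $\rho=\max_{j,l}\rho_{jl}$, and we write $R=\sqrt\rho$. Directly from the definition, $\rho_{jl}\le\rho_{jj'}\rho_{j'l}$.

**GSW sampling.** Given $\Delta>0$, row $i$ enters the sample $S$ independently with probability $p_i=w_i/(\Delta+w_i)$. Put $\hat m_i=m_i/p_i$ for $i\in S$, and $\hat m_i=0$ otherwise. The Horvitz–Thompson estimate $\hat M_C=\sum_{i\in C}\hat m_i$ is unbiased. With $W_C=\sum_{i\in C}w_i$,

$$\mathbf{Var}[\hat M_C]=\sum_{i\in C}m_i^2\Big(\frac1{p_i}-1\Big)=\Delta\sum_{i\in C}\frac{m_i^2}{w_i},\qquad \mathbf E|S\cap C|\le\frac{W_C}{\Delta}.\tag{1}$$

Let $W=W_{[n]}$. We call $s=W/\Delta$ the *budget*. Since $\mathbf E|S|\le s$, our upper bounds remain true with $\mathbf E|S|$ in place of $s$.

**Error and loss.** For any estimate $Y$ of $M_C$, define

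$$\mathrm{RSTD}(Y)^2=\frac{\mathbf E[(Y-M_C)^2]}{M_C^2},\qquad \mathrm{loss}(Y)=q\,s\cdot\mathrm{RSTD}(Y)^2 .$$

RSTD also bounds the expected relative error. By (1), a dedicated sample ($\mathbf w=\mathbf m$) has loss exactly 1 on every constraint. The loss is therefore the factor by which a shared sample must grow to match a dedicated one.

### 2.1 Overview of Our Approach

A large ratio $m_i/w_i$ is harmful, because the row is undersampled. A very small ratio does little harm if such rows take a small part of the budget. We therefore keep an upper bound on every ratio and impose the lower bound only on average.

To find suitable weights, we rescale the measures and take their row-wise maximum. Each row is then *owned* by a measure that attains the maximum. For two rows, the pairwise deviation bounds from below the product of the ratios that each owner has on the other's row. Averaging over pairs shows that at least one owner is consistent on average. A fixed-point argument then chooses the scaling so that all measures are.

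## 3 Generalized Weighted Sampler under Average Consistency

**Existing guarantees.** Theorem 3 of [1] states that $\mathrm{RSTD}(\hat M_C)^2\le\theta/\mathbf E|S\cap C|$. In terms of the total budget, its proof gives

$$\mathrm{RSTD}(\hat M_C)^2\le\frac{\theta}{qs}.\tag{2}$$

Cohen [3, Theorem 2.1] had proved (2) for probability-proportional-to-size sampling.

### 3.1 Accuracy Guarantee on Aggregations

**Definition 1 (Average consistency).** Let $\kappa\ge1$. Weights $\mathbf w$ are *$\kappa$-consistent on average* with $\mathbf m$ over $C$ if there is $b>0$ such that the numbers $t_i=m_i/(bw_i)$ satisfy

$$t_i\le\kappa\quad(i\in C),\qquad \sum_{i\in C}w_i\,(t_i-1)(\kappa-t_i)\ge0 .$$

Weights with consistency scale $\theta$ satisfy this over every $C$ and for every $\kappa\ge\theta$: with $b=\min_i m_i/w_i$, each summand is nonnegative. The converse fails. For $\mathbf m=[1,400,400]$ and $\mathbf w=[100,200,100]$ we have $\theta=400$, while Definition 1 holds with $b=1$ and $\kappa=4$.

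**Theorem 2 (Sampling efficiency under average consistency).** *If $\mathbf w$ is $\kappa$-consistent on average with $\mathbf m$ over $C$, then*

$$\mathrm{RSTD}(\hat M_C)^2\le\frac{K(\kappa)}{W_C/\Delta}\le\frac{K(\kappa)}{\mathbf E|S\cap C|},\qquad K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

Since $K(\theta)\le\theta$, strictly for $\theta>1$, this contains [1, Theorem 3]. The inequality behind it is a known form of Kantorovich's inequality [5, 6]. What is new is that its hypothesis can be met at a much smaller scale than $\theta$.

### 3.2 Compact Sample for Multiple Measures

From now on, let

$$\kappa=\min\{\rho,\ R+1+1/R\}\le\sqrt\rho+2 .$$

**Proposition 3 (Weights from pairwise deviations).** *There are $c_1,\dots,c_k>0$ such that the weights $w_i=\max_j c_jm_i^{(j)}$ have the following properties for each of the $k$ measures:*

*(i) $\mathbf w$ is $\kappa$-consistent on average with $\mathbf m$ over $[n]$;*

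*(ii) $m_i/M\le R\,w_i/W$ for every row $i$.*

**Theorem 4 (Square-root law).** *Draw a GSW sample with weights satisfying (i) and (ii). For every budget $s$ and every task of share $q$,*

$$\mathrm{RSTD}(\hat M_C)^2\le\frac1s\,\min\left\{\frac{\sqrt\rho}{q},\ \frac{1+\sqrt\rho/4}{q^2}\right\}.$$

*For a priority sample of fixed size $s\ge2$ with the same weights, the bound holds with $s-1$ in place of $s$.*

If some weight vector has consistency scale at most $\theta$ with all the measures, then $\rho\le\theta^2$. So Theorem 4 is at least as strong as (2) for the best such vector. It gives (2) even when each *pair* of measures has its own vector of scale $\theta$.

The next proposition shows that no bound stated in terms of $\theta$ alone yields Theorem 4. It also shows that the earlier weights do not attain it.

**Proposition 5 (Limits of earlier weights).** *Let $\rho>1$. Each of the following occurs on some relation with maximum deviation $\rho$.*

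*(a) For any given $k$, every weight vector has consistency scale at least $\rho^{1-1/k}$ with some measure.*

*(b) For any given $k$, the geometric-mean weights of [1] have loss $K(\rho^{1-1/k})$ on a task with $q=1$.*

*(c) For large $k$, the multi-objective weights $\max_j m_i^{(j)}/M^{(j)}$ of [2, 3] have loss at least $(\rho^{1/4}-1)^2$ on a task with $q=1$.*

For large $\rho$, the loss in (c) is about four times the bound of Theorem 4.

**Computing the weights.** Normalize each measure to sum to 1, and let $u_j=1/b$ for measure $j$. Properties (i) and (ii) become

$$\sum_iw_i=1,\qquad m_i^{(j)}\le Rw_i,\qquad u_jm_i^{(j)}\le\kappa w_i,\qquad \sum_i\frac{(u_jm_i^{(j)})^2}{w_i}\le(\kappa+1)u_j-\kappa .$$

This is a second-order cone program of size $O(nk)$ in $(\mathbf w,\mathbf u)$, and Proposition 3 says that it is feasible. It depends on the whole relation and is solved offline. Any solution serves all budgets.

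**Keeping the per-constraint guarantee.** Theorem 4 is stated for the total budget. We do not claim it with $\mathbf E|S\cap C|$ in place of $qs$. The two kinds of guarantee can, however, be combined.

Let $\mathbf w^0$ have scale at most $\theta$ with all measures, where $\theta>1$. Put $\lambda=K(\theta)/\theta$ and sample with weights $\lambda\mathbf w^0/W^0+(1-\lambda)\mathbf w/W$. By (1), at equal budget, each variance is at most $1/\lambda$ times its value under $\mathbf w^0$, and at most $1/(1-\lambda)$ times its value under $\mathbf w$. By Theorem 2, the mixture therefore meets every bound that [1, Theorem 3] gives for $\mathbf w^0$. It also meets Theorem 4 up to the factor $1/(1-\lambda)$, which tends to $4/3$ as $\theta$ grows.

### 3.3 Recalibrated Measures

The total $M$ is known offline, so the sample's error on it can be used to correct the stored values. We keep the weights of Theorem 4, but sample independently with the threshold probabilities $p_i=\min\{1,w_i/\Delta\}$. We still have $\mathbf E|S|\le s$. For each measure, put

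$$v_i=m_i^2\Big(\frac1{p_i}-1\Big),\qquad V=\max\Big\{\sum_iv_i,\ \frac{M^2}{s}\Big\},\qquad \tilde m_i=\hat m_i\Big(1-\frac{v_i}{m_iV}\sum_{i'\ne i}(\hat m_{i'}-m_{i'})\Big).$$

The value $\tilde m_i$ may be negative, and it is zero outside $S$. The estimate $\tilde M_C=\sum_{i\in S\cap C}\tilde m_i$ is again a plain sum over the sample. Define

$$g(q)=\frac{x^2(1-x)^2}{q},\qquad\text{where } x=\sqrt{\min\{q,\,1-q,\,1/4\}}.\tag{3}$$

Then $g\le1$, and $g(q)=(1-\sqrt q)^2$ for $q\le1/4$.

**Theorem 6 (Recalibrated sampler).** *For every task of share $q$, the estimate $\tilde M_C$ is unbiased and*

$$\mathrm{RSTD}(\tilde M_C)^2\le\frac{\sqrt\rho\;g(q)+3+3\kappa^3/s}{qs}.$$

At a share of 9%, for example, the leading term of the loss falls from $\sqrt\rho$ to $0.49\sqrt\rho$.

### 3.4 Using All Pairwise Deviations

The maximum deviation is pessimistic when $k$ is small or the measures form clusters. Let $Z_{jl}=\rho_{jl}^{-1/2}$ and

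$$D=\max_\pi\ \frac1{\pi^\top Z\pi},$$

where $\pi$ ranges over probability vectors on $[k]$. This is the *maximum diversity* of $Z$, studied by Leinster and Meckes [7]. It acts as an effective number of distinct measures.

**Theorem 7 (Diversity bound).** *With the multi-objective weights $w_i=\max_jm_i^{(j)}/M^{(j)}$, the GSW estimate of every task satisfies*

$$\mathrm{loss}(\hat M_C)\le W\le D\le\frac{k\sqrt\rho}{k-1+\sqrt\rho}.$$

## 4 Lower Bounds

A *sample-based scheme* with budget $s$ sees all measure values and picks a random set $S$ with $\mathbf E|S|\le s$, by any rule. It answers a task with any function of the requested measure, all measure values, its own random bits, $S$ and $S\cap C$. Dependent sampling and biased or nonlinear estimators are allowed. The only restriction is that the constraint is evaluated on stored rows.

**Theorem 8 (Optimality).**

*(a) Let $(\rho_{jl})$ be the deviation matrix of any relation. Suppose that every relation with pairwise deviations at most $\rho_{jl}$ has a scheme with budget $s$ and loss at most $L$ on all tasks. Then*

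$$L\ge\frac{D}{(1+\sqrt{k/s})^2}.$$

*(b) Let $F$ be continuous on $[0,1]$. Suppose that, for arbitrarily large $s$, every relation with maximum deviation at most $\rho$ has a scheme with budget $s$ whose loss on each task is at most $F$ of its share. Then $F(q)\ge\sqrt\rho\,g(q)$ for all $q\in(0,1)$.*

*(c) Let $L<K(\sqrt\rho)$ and $s>0$. On some relation with maximum deviation at most $\rho$, every independent sampler with budget $s$ and the Horvitz–Thompson estimator has loss above $L$ on a task with $q=1$.*

In (b) and (c) the number of measures is unrestricted.

By (a), Theorem 7 is exact as $s\to\infty$ for every deviation matrix. When all off-diagonal deviations equal $\rho$, we have $D=k\sqrt\rho/(k-1+\sqrt\rho)$. Letting $k$ grow shows that the factor $\sqrt\rho$ in Theorem 4 cannot be lowered.

By (b) and Theorem 6, the best loss at share $q$ lies between $\sqrt\rho\,g(q)$ and $\sqrt\rho\,g(q)+4$ in the limit of large budgets. Finally, $K(\sqrt\rho)>1/2+\sqrt\rho/4$, so by (c) the second constant in Theorem 4 is within $1/2$ of optimal for its estimator.

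## 5 Related Work

**Weighted samples for several measures.** Besides [1], the closest work is multi-objective sampling, by Cohen, Kaplan and Sen [2] and Cohen [3]. The idea of taking a row-wise maximum is theirs, as are the weights and the first inequality in Theorem 7. Cohen also shows that these inclusion probabilities are essentially necessary for nonnegative unbiased estimators. Cohen, Geri and Pagh [8] express the cost of mismatch through maximum and expected ratios. Convex programs for multipurpose designs are standard in survey sampling [9], and a related optimization is studied for importance sampling [10]. To our knowledge, a bound of order $\sqrt\rho$ from pairwise deviations was not known.

**Reverse Cauchy–Schwarz inequalities.** The constant $K$ is Kantorovich's, and it is familiar as the worst loss from unequal survey weights [4]. Summing the products $(t_i-1)(\kappa-t_i)$ is the argument of Diaz and Metcalf [5]. Dragomir [6] takes the summed inequality as a hypothesis, as Definition 1 does.

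**Information leakage.** In Theorem 7, $\log W$ is the maximal leakage [11] of the channel formed by the normalized measures. Alvim et al. [12] obtain $W\le kR/(k-1+R)$ when all normalized measures are within a factor $R$ of each other on every row. That assumption implies $\rho\le R^2$ and is strictly stronger: under it, the row-wise minimum already has consistency scale at most $R$, which Proposition 5(a) rules out in general.

**Tools.** We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [13]. Our averaging over pairs resembles the proof that a skew-symmetric game has value zero. Section 3.3 is a regression estimator made unbiased by leaving one row out, in the spirit of Mickey [14]. The lower bounds use the classical beta-binomial risk calculation [15].

## 6 Conclusions

The worst-case cost of sharing one weighted sample among many measures is the square root of their pairwise deviation. GSW sampling attains it once the weights are chosen for average rather than row-wise consistency. Recalibration attains the optimal leading constant at every share. The exact optimal constant for the GSW estimate of a total remains open; it lies between $K(\sqrt\rho)$ and $1+\sqrt\rho/4$.

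## A Missing Details

### A.1 Proof of Theorem 2

Let $T=\sum_{i\in C}w_it_i=M_C/b$. Expanding Definition 1 and applying the AM–GM inequality,

$$\sum_{i\in C}w_it_i^2\le(\kappa+1)T-\kappa W_C\le\frac{(\kappa+1)^2T^2}{4\kappa W_C}.\tag{4}$$

By (1), $\mathrm{RSTD}(\hat M_C)^2=\Delta\sum_{i\in C}w_it_i^2/T^2\le K(\kappa)\Delta/W_C$. The second inequality of the theorem also follows from (1). □

### A.2 Proof of Proposition 3

Put $\gamma=R+1+1/R$ and $\varphi(t)=(t-1)(\gamma-t)$.

**An inequality for pairs.** We claim that

$$t,t'\in(0,R],\quad tt'\ge1\quad\Longrightarrow\quad\varphi(t)+\varphi(t')\ge0.\tag{5}$$

If $t,t'\ge1$, both terms are nonnegative. Otherwise, by symmetry, assume $1/t\le t'<1<t$. The function $\varphi$ is increasing on $[0,1]$. The number $y=t+1/t$ lies in $[2,R+1/R]=[2,\gamma-1]$, so

$$\varphi(t)+\varphi(t')\ge\varphi(t)+\varphi(1/t)=(y-2)(\gamma-1-y)\ge0 .$$

**Some owner is consistent on average.** For a probability vector $c$ on $[k]$, define

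$$w_i=\max_jc_jm_i^{(j)},\qquad t_{i,j}=\frac{R\,c_jm_i^{(j)}}{w_i}\in[0,R],\qquad G_j(c)=\sum_iw_i\,\varphi(t_{i,j}).$$

Each $w_i$ is positive and continuous in $c$, so each $G_j$ is continuous.

For each row $i$, choose an owner $o(i)$ attaining the maximum. Then $c_{o(i)}>0$. For rows $i,i'$ with owners $j=o(i)$ and $l=o(i')$, the scaling factors cancel:

$$t_{i,l}\;t_{i',j}=R^2\cdot\frac{m_i^{(l)}/m_i^{(j)}}{m_{i'}^{(l)}/m_{i'}^{(j)}}\ge\frac{R^2}{\rho}=1 .$$

By (5),

$$\sum_{i'}w_{i'}\,G_{o(i')}(c)=\frac12\sum_{i,i'}w_iw_{i'}\big[\varphi(t_{i,o(i')})+\varphi(t_{i',o(i)})\big]\ge0 .$$

Hence, for every $c$, some $j$ has $c_j>0$ and $G_j(c)\ge0$.

**All measures at once.** We use the KKM lemma [13] in the following form. Let $\Gamma_1,\dots,\Gamma_k$ be closed subsets of the probability simplex. If every point $c$ lies in some $\Gamma_j$ with $c_j>0$, then the sets have a common point.

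Applying it to $\Gamma_j=\{c:G_j(c)\ge0\}$, we obtain $c$ with $G_j(c)\ge0$ for all $j$. Every $c_j$ is positive, because $c_j=0$ would give $G_j=-\gamma W<0$. Thus $\mathbf w$ is $\gamma$-consistent on average with $\mathbf m^{(j)}$, with $b=1/(Rc_j)$.

For all rows $i,i'$ and measures $j,l$ we have $m_i^{(l)}/m_i^{(j)}\le\rho\,m_{i'}^{(l)}/m_{i'}^{(j)}$. Multiplying by $c_l$ and maximizing over $l$ gives $w_i/m_i^{(j)}\le\rho\,w_{i'}/m_{i'}^{(j)}$. So $\mathbf w$ has consistency scale at most $\rho$, and is also $\rho$-consistent on average. This proves (i).

For (ii), let $\bar t=\sum_iw_it_{i,j}/W=Rc_jM^{(j)}/W$. Since $\varphi$ is concave, $\varphi(\bar t)\ge G_j/W\ge0$, and so $\bar t\ge1$. Therefore

$$\frac{m_i^{(j)}}{M^{(j)}}\le\frac{Rc_jm_i^{(j)}}{W}\le\frac{Rw_i}{W}.\qquad\square$$

### A.3 Proof of Theorem 4

By (1) with $\Delta=W/s$, and by (ii),

$$\mathbf{Var}[\hat M_C]=\frac Ws\sum_{i\in C}\frac{m_i^2}{w_i}\le\frac{R\,M\,M_C}{s}.$$

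Dividing by $M_C^2$ gives the first bound.

By (1), (i) and Theorem 2, $\mathbf{Var}[\hat M_C]\le\mathbf{Var}[\hat M_{[n]}]\le K(\kappa)M^2/s$. Since $K(\kappa)=(\kappa+2+1/\kappa)/4$, the second bound follows once $\kappa+1/\kappa\le R+2$. The function $y+1/y$ increases for $y\ge1$, which gives two cases:

- If $R\le3/2$, then $\kappa\le9/4$, so $\kappa+1/\kappa<3\le R+2$.
- If $R\ge3/2$, then $\kappa\le\gamma$ and $\gamma\ge3$, so $\kappa+1/\kappa\le\gamma+1/\gamma\le R+1+\frac23+\frac13$.

For a priority sample of size $s$, the weight estimates $\hat w_i$ are unbiased and pairwise uncorrelated, with $\mathbf{Var}[\hat w_i]\le w_iW/(s-1)$ [16, Fact 1, Claims 3 and 5]. The estimate $\sum_{i\in C}(m_i/w_i)\hat w_i$ thus has variance at most $\frac W{s-1}\sum_{i\in C}m_i^2/w_i$. This is $s/(s-1)$ times the expression just bounded. □

### A.4 Proof of Proposition 5

By (1), the loss at $q=1$ equals $(W/M^2)\sum_im_i^2/w_i$. Splitting every row into many equal rows preserves this quantity and makes $\mathbf E|S|/s$ tend to 1. So the small examples below do not rely on the gap between $s$ and $\mathbf E|S|$.

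(a) Index rows and measures by $\mathbb Z_k$, and let $m_i^{(j)}=\rho^{((i-j)\bmod k)/k}$. For $j\ne l$, the difference $((i-j)\bmod k)-((i-l)\bmod k)$ takes exactly two values, which differ by $k$. Hence $\rho_{jl}=\rho$. Comparing rows $j-1$ and $j$, the scale of $\mathbf w$ with measure $j$ is at least $\rho^{1-1/k}w_j/w_{j-1}$. The ratios $w_j/w_{j-1}$ have product 1, so one of them is at least 1.

(b) Let $\mathbf m^{(1)}=[1,1]$, and let the other measures equal $[1,\rho]$. The geometric mean is $[1,\theta]$ with $\theta=\rho^{1-1/k}$. The first measure has loss $(1+\theta)(1+1/\theta)/4=K(\theta)$.

(c) Let $\pi_1=R^{-1/2}$, and let $\pi_2=\dots=\pi_k=(1-\pi_1)/(k-1)$. On $k$ rows, put $m_i^{(j)}=R\pi_i$ if $i=j$, and $m_i^{(j)}=\pi_i$ otherwise. All deviations between distinct measures equal $\rho$. The multi-objective weights are $w_i=R\pi_i/(1+(R-1)\pi_i)$.

We have $w_1\ge1-R^{-1/2}$, and $W\to w_1+R(1-R^{-1/2})$ as $k\to\infty$. Row 1 alone contributes $Ww_1$ to the loss of measure 1. For large $k$ this is at least $R(1-R^{-1/2})^2=(\rho^{1/4}-1)^2$. □

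### A.5 Proof of Theorem 6

Rescale so that $M=W=1$ and $\Delta=1/s$. Take $b$ from property (i). The weighted mean of the $t_i$ is $1/b$, so concavity, as in A.2, gives $b\le1$.

Write $v_B=\sum_{i\in B}v_i$. We have $v_i\le m_i^2/(sw_i)$ and $m_i/w_i\le\kappa b$. By Cauchy–Schwarz and the first inequality of (4), $1\le\sum_im_i^2/w_i\le\kappa b(1-b)+b$. Hence, for every set $B$,

$$s\,v_B\le\kappa b\,M_B,\qquad 1\le sV\le\kappa b(1-b)+1.\tag{6}$$

Also $v_i=(m_i/p_i)^2p_i(1-p_i)\le\kappa^2/(4s^2)$, so $v_i/V\le\kappa^2/(4s)$.

**Decomposing the error.** Let $\xi_i=\hat m_i-m_i$ and $z=v_C/V\in[0,1]$. Expanding the definition,

$$\tilde M_C-M_C=\sum_i\alpha_i\xi_i-\sum_{i<i'}(\beta_i+\beta_{i'})\,\xi_i\xi_{i'},$$

where

$$(\alpha_i,\beta_i)=\begin{cases}\big(1-z+v_i/V,\ \ v_i/(m_iV)\big)&i\in C,\\ (-z,\ 0)&i\notin C.\end{cases}$$

The $\xi_i$ are independent, with mean zero and variance $v_i$. So the estimate is unbiased, and all terms in the expansion are pairwise uncorrelated.

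For $i\in C$ we have $1-z\le\alpha_i\le1$, and hence $\alpha_i^2\le(1-z)^2+2v_i/V$. The linear part therefore has variance at most

$$(1-z)^2v_C+z^2(V-v_C)+\frac{\kappa^2v_C}{2s}=z(1-z)V+\frac{\kappa^2v_C}{2s}.$$

Since $\beta_i\le\kappa/(sV)$, the quadratic part has variance at most

$$2V\sum_i\beta_i^2v_i\le\frac{2\kappa^2v_C}{s^2V}\le\frac{2\kappa^2v_C}{s}.$$

Using $sv_C\le\kappa q$, we obtain

$$s\,\mathbf{Var}[\tilde M_C]\le z(1-z)\,sV+3\kappa^3q/s.\tag{7}$$

**The main term.** Take $x\le1/2$ from (3). From $(z-x)^2\ge0$ we get $z(1-z)\le(1-2x)z+x^2$.

If $q\le3/4$, then either $q=x^2$ or $x=1/2$. In both cases (6) gives

$$\begin{aligned}z(1-z)\,sV&\le(1-2x)\kappa bx^2+x^2\big(\kappa b(1-b)+1\big)\\&=\kappa x^2\,b(2-2x-b)+x^2\\&\le\kappa x^2(1-x)^2+x^2,\end{aligned}$$

and $x^2\le q$.

If $q>3/4$, then $1-q=x^2$, and we argue with $1-z$ in place of $z$. Here $(1-z)sV\le sv_{[n]\setminus C}+1\le\kappa bx^2+1$. The bound above increases by $1-2x$, so its last term becomes $(1-x)^2\le1-x^2=q$.

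Thus $z(1-z)sV\le q(\kappa g(q)+1)$ in all cases. Since $\kappa\le R+2$ and $g\le1$, this is at most $q(Rg(q)+3)$. Substituting in (7) and dividing by $sq^2$ completes the proof. □

### A.6 Proof of Theorem 7

Normalize each measure to sum to 1. Then $m_i\le w_i$, and (1) shows that the loss is at most $W$.

Partition the rows into sets $B_1,\dots,B_k$ with $w_i=m_i^{(j)}$ on $B_j$. Put $P_{jl}=\sum_{i\in B_l}m_i^{(j)}$. Then $\sum_lP_{jl}=1$ and $W=\sum_jP_{jj}$.

Summing the inequality $m_{i'}^{(j)}m_i^{(l)}\ge m_i^{(j)}m_{i'}^{(l)}/\rho_{jl}$ over $i\in B_j$ and $i'\in B_l$ gives $P_{jl}P_{lj}\ge Z_{jl}^2P_{jj}P_{ll}$. By AM–GM and the definition of $D$,

$$W=\sum_{j,l}\frac{P_{jj}P_{jl}+P_{ll}P_{lj}}2\ge\sum_{j,l}Z_{jl}P_{jj}P_{ll}\ge\frac{W^2}{D}.$$

Hence $W\le D$.

Finally, $Z_{jj}=1$ and $Z_{jl}\ge1/R$, so

$$\pi^\top Z\pi\ge\frac1R+\Big(1-\frac1R\Big)\sum_j\pi_j^2\ge\frac{k-1+R}{kR}.$$

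Equality holds when all off-diagonal deviations equal $\rho$ and $\pi$ is uniform. □

### A.7 Proof of Theorem 8

**A random constraint.** Fix a scheme and a measure. Let $B$ be a set of at least $s$ rows on which the measure is constant, and let $a$ be its share. Let $\sigma$ satisfy $\mathbf E|S\cap B|\le\sigma\le s$.

Fix $A>0$, $\mu\in(0,1)$, and a set $C_0$ disjoint from $B$. Draw $X\sim\mathrm{Beta}(A\mu,A(1-\mu))$. Form $C$ by adding each row of $B$ to $C_0$ independently with probability $X$. We claim that the scheme's estimate $Y$ satisfies

$$\frac{\mathbf E[(Y-M_C)^2]}{M^2}\ge a^2\mu(1-\mu)\cdot\frac{A}{A+1}\cdot\frac{(1-s/|B|)^2}{A+\sigma}.\tag{8}$$

Condition on the scheme's random bits, and let $\nu=|S\cap B|$. Given $S\cap C$, the variable $X$ has a beta law with parameter sum $A+\nu$. The variance of a beta variable equals $\mathbf E[X(1-X)]$ divided by its parameter sum. So the expected posterior variance of $X$ is $\mu(1-\mu)\frac A{A+1}\cdot\frac1{A+\nu}$.

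Given $X$ and $S\cap C$, the unseen rows of $B$ contribute $a(1-\nu/|B|)X$ to $M_C/M$ in expectation. By the law of total variance, the conditional mean squared error, divided by $M^2$, is at least

$$a^2\mu(1-\mu)\cdot\frac A{A+1}\cdot\frac{(1-\nu/|B|)^2}{A+\nu}.$$

This is convex and decreasing in $\nu\in[0,|B|]$, so Jensen's inequality gives (8).

Clipping $Y$ to $[0,M]$ cannot increase its error, so assume that it is clipped. Write $q_C=M_C/M$. If the loss on every task is at most $F$ of its share, then

$$\frac{s\,\mathbf E[(Y-M_C)^2]}{M^2}\le\mathbf E[q_CF(q_C)]+s\Pr[C=\emptyset].\tag{9}$$

For fixed $A$ and $\mu$, $\Pr[C=\emptyset]\le\mathbf E[(1-X)^{|B|}]\to0$ as $|B|\to\infty$.

**Part (a).** Let $\pi$ minimize $\pi^\top Z\pi$, and let $J$ be its support. The first-order conditions make $(Z\pi)_j$ constant on $J$, and therefore equal to $1/D$.

For each $l\in J$, create a block $B_l$ of $N$ rows, on which $m_i^{(j)}=Z_{jl}\pi_l/N$ for all $j\in[k]$. The multiplicative triangle inequality for deviations puts $Z_{jl}/Z_{j'l}$ in $[\rho_{jj'}^{-1/2},\rho_{jj'}^{1/2}]$. So this relation has deviations at most $\rho_{jj'}$. For $j\in J$, block $B_j$ has share $a_j=D\pi_j$ of measure $j$.

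Apply (8) and (9) to measure $j$, with $B=B_j$, $C_0=\emptyset$ and $\sigma_j=\mathbf E|S\cap B_j|$. Since $\mathbf E[q_C]=a_j\mu$, we get, as $N\to\infty$,

$$L\,(A+\sigma_j)\ge s\,a_j(1-\mu)\frac A{A+1}-o(1).$$

Sum over $j\in J$, using $\sum_j\sigma_j\le s$ and $\sum_ja_j=D$. Letting $N\to\infty$ and then $\mu\to0$ gives $L(kA+s)\ge sDA/(A+1)$. The choice $A=\sqrt{s/k}$ proves (a).

**A cyclic relation.** For integers $1\le r<k$, take $k$ blocks of $N$ rows, indexed by $\mathbb Z_k$. Let $H_j$ be the union of blocks $j+1,\dots,j+r$. Measure $j$ equals $R$ on $H_j$ and 1 elsewhere. The maximum deviation is at most $\rho$.

The share of $H_j$ in measure $j$ is $a=rR/(rR+k-r)$, so $k/r=1+R(1-a)/a$. As $r$ and $k$ vary, these shares are dense in $(0,1)$.

**Part (b).** Fix $q\in(0,1)$ and take $x$ from (3). Set

$$(\mu,f)=\begin{cases}\big(x,\ (q-x^2)/(1-x)\big)&q\le3/4,\\(1-x,\ 1)&q>3/4.\end{cases}$$

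Then $f\in[0,1]$, $\mu(1-\mu)=x(1-x)$, and $x\mu+(1-x)f=q$.

Fix $r$ and $k$. Each row lies in exactly $r$ of the sets $H_j$, so some $j$ has $\mathbf E|S\cap H_j|\le sr/k$. Use that measure, with $B=H_j$, $\sigma=sr/k$ and $A=\sqrt s$. Let $C_0$ consist of a fraction $f$ of the other rows, rounded down.

Let $s\to\infty$ along the given budgets, with $N$ so large that $s/N\to0$ and $s\Pr[C=\emptyset]\to0$. Then $q_C$ converges in probability to $q_a=a\mu+(1-a)f$. By (8), (9) and the continuity of $F$,

$$q_aF(q_a)\ge a^2x(1-x)\frac kr\ge R\,a(1-a)\,x(1-x).$$

Letting $a\to x$ gives $qF(q)\ge Rx^2(1-x)^2=Rq\,g(q)$.

**Part (c).** Use the cyclic relation, with $n=kN$ and $\eta=r/k$. Every measure has total $n(\eta R+1-\eta)$. On every row, the average of $(m_i^{(j)})^2$ over $j$ is $\eta R^2+1-\eta$.

If $\sum_ip_i\le s$, then $\sum_i1/p_i\ge n^2/s$. The variance of the estimated total is $\sum_im_i^2(1/p_i-1)$. So the loss at $q=1$, averaged over the measures, is at least

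$$\frac{\eta R^2+1-\eta}{(\eta R+1-\eta)^2}\Big(1-\frac sn\Big).$$

This tends to $K(R)$ as $N\to\infty$ and $\eta\to1/(R+1)$. □
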